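# Beyond Independent Masks: The Full-Support Mask Distributions That Make Regression a Probabilistic Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Game-theoretic attributions are often computed by regressing model outputs on random feature masks. Dynamic Banzhaf calibrates $d$ independent masking probabilities, relying on the fact that every choice turns the population regression into a probabilistic value. We determine how far this fact extends among mask distributions with full support. Up to relabeling and complementing mask bits, it holds exactly for products of Pólya urns, Ising paths with fields only at their ends, zero-field Ising cycles, and two exceptional families on three and four features. The $d$ free parameters can therefore be raised to $\lfloor 3d/2\rfloor$ and no further. Under every other full-support distribution, some game has its entire attribution assigned to an unused feature. For weakly correlated masks of any support, we bound the attribution leaking to unused features from below using only the mean and covariance. Finally, for $d\ge5$, the Shapley kernel is, up to scale, the only positive kernel whose efficient regression ignores unused features, even when symmetry is not assumed.

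## 1 Introduction

Machine learning models are often too complex to inspect directly, so their predictions are explained by scoring the input features. Game-theoretic methods treat the output on a masked input as the worth of a coalition, and score a feature by averaging its marginal contributions. Such averages are called probabilistic values (Weber, 1988). They guarantee, among other things, that a feature the model never uses receives zero.

Many of these scores are computed by one linear regression on sampled masks, which lets every model evaluation serve all features. KernelSHAP (Lundberg & Lee, 2017) and Kernel Banzhaf (Liu et al., 2024) each use a fixed distribution. Dynamic Banzhaf (Anonymous, n.d.) gives each feature its own probability and calibrates these probabilities to a user's objective. Its first theorem guarantees that every distribution in this search space yields a probabilistic value.

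That search space has $d$ dimensions, while mask distributions have $2^d-1$. A user may want to mask neighboring words or image segments together, and the Dynamic Banzhaf paper closes by asking for masks that reflect the data. A user may also want feature-wise weights together with efficiency, so that the scores add up to the change in prediction. We ask how much of this freedom regression permits. Our contributions are:

- We classify the full-support mask distributions whose population regression is a probabilistic value. They form a set of dimension exactly $\lfloor 3d/2\rfloor$ (Theorem 1, Corollary 1).
- For weakly correlated masks, we bound the attribution of unused features from below. An example matches the bound within a factor $5+o(1)$ (Theorem 2).
- For $d\ge5$ and positive weights, we show that a regression which ignores unused features and fits the empty or full coalition exactly must weight all features alike (Theorem 3).
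- For $d\ge5$, we exhibit a weighted Shapley value that no nonnegative coalition weighting approximates better than an absolute constant on bounded games (Theorem 4).

## 2 Related Work

### 2.1 Regression for Shapley Values

Charnes et al. (1988) obtained the Shapley value from constrained least squares, and Ruiz et al. (1998) studied general weights that depend on coalition size. The closest work is Tsai et al. (2023). Assuming symmetry, they show that the dummy axiom leaves a two-parameter family of finite weights, and that efficiency singles out the Shapley kernel. Theorems 1 and 3 remove the symmetry assumption. Their symmetric family corresponds to our Pólya blocks.

Faigle & Grabisch (2016) represent every linear value by least squares, but they allow the game to be transformed before it is fitted. Here the game itself is fitted.

### 2.2 Regression for Banzhaf Values

Hammer & Holzman (1992) treated uniform masks. Ding et al. (2010) and Marichal & Mathonet (2011) treated independent masks with unequal probabilities, which is the case used by Dynamic Banzhaf. Tsai et al. (2023) also prove that independence suffices for the dummy axiom. We know of no earlier classification covering masks that are neither independent nor symmetric.

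### 2.3 Linear Conditional Expectations

Our Lemma 1 is standard. It combines partial regression (Lovell, 1963) with the variance-weighting formula of Angrist (1998). Testing conditional distributions for consistency is also classical (Besag, 1974).

The infinite families in our list are known models. The Ising chain has linear conditional means (Glauber, 1963), as does the beta-binomial law of the recruitment model of Kirman (1993). Linear spin dynamics on higher-dimensional lattices is known to be irreversible (Hase et al., 2006). Our contribution is the complete list for arbitrary graphs, fields and signed coefficients, together with the quantitative bounds.

## 3 Method

### 3.1 Definition

Let $N=\{1,\dots,d\}$. We identify a coalition $S$ with its mask $z\in\{0,1\}^d$ and its sign vector $x=2z-\mathbf 1$. A game is any function $v:2^N\to\mathbb R$, and $\Delta_iv(S)=v(S\cup i)-v(S\setminus i)$.

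Feature $i$ is *null* in $v$ if $\Delta_iv\equiv0$. An attribution satisfies the *null axiom* if null features always receive zero. It is a *probabilistic value* if the score of each $i$ is the expectation of $\Delta_iv$ under a distribution that may depend on $i$ but not on $v$.

For a fixed mask distribution $p$ with nonsingular covariance, define $\beta^p(v)$ by

$$(\beta_0^*,\beta^p(v))=\arg\min_{\beta_0,\beta}\;E_{z\sim p}\big[(v(z)-\beta_0-\beta^Tz)^2\big].\tag{1}$$

For independent masks this is the Dynamic Banzhaf value. Write the best affine predictor of $x_i$ from the other signs, and its residual, as

$$m_i=b_{i0}+\sum_{j\in N\setminus i}b_{ij}x_j,\qquad r_i=x_i-m_i.\tag{2}$$

The coefficients $b_{ij}$ depend only on the mean and covariance of $p$.

We say that $p$ has *full support* if $p(S)>0$ for all $S$. When $p(S)=0$, the regression ignores $v(S)$. Full support is thus necessary to represent any value that uses every coalition.

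### 3.2 Classification of Mask Distributions

Table 1 lists five kinds of *blocks*, each a distribution on $n$ features. The last two involve the equation

$$\sinh A\,\sinh B\,\sinh C=\sinh K+\tanh K\,\cosh A\,\cosh B\,\cosh C.\tag{3}$$

**Table 1: The blocks.** Parameters are real unless restricted.

| Block | Probability is proportional to | Free parameters |
|---|---|---|
| Pólya, $n\ge1$ | $\prod_{s<z_1+\dots+z_n}\frac{a+bs}{1-a-bs}$ over integers $s\ge0$, with $a$ and $a+(n-1)b$ in $(0,1)$ | $\min(n,2)$ |
| Path, $n\ge2$ | $\exp\big(\theta x_1+\sum_{k<n}J_kx_kx_{k+1}+\theta'x_n\big)$ | $n+1$ |
| Cycle, $n\ge3$ | $\exp\big(\sum_{k\le n}J_kx_kx_{k+1}\big)$, with $x_{n+1}=x_1$ | $n$ |
| Triple | $\exp\frac12\big(\sum_i\theta_ix_i+\sum_{i<j}J_{ij}x_ix_j+Kx_1x_2x_3\big)$ | $4$ |
| Quadruple | $\exp\frac12\big(\sum_{i<j}J_{ij}x_ix_j+Kx_1x_2x_3x_4\big)$ | $3$ |

In a triple, we require $0<|\tanh K|<|\tanh J_{ij}\tanh J_{ik}|$ whenever $\{i,j,k\}=\{1,2,3\}$. The field $\theta_i$ is then the unique $A$ solving (3) with $(B,C)=(J_{ij},J_{ik})$.

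In a quadruple, $J_{12}=J_{34}=A$, $J_{13}=J_{24}=B$ and $J_{14}=J_{23}=C$ are nonzero, and $K$ is the unique solution of (3).

To *flip* a feature means to replace $z_i$ by $1-z_i$.

**Theorem 1 (Classification).** *For a mask distribution $p$ with full support, the following are equivalent.*

*(a) $\beta^p$ is a probabilistic value.*

*(b) $\beta^p$ satisfies the null axiom.*

*(c) The features split into independent groups, each distributed as a block after relabeling and flips.*

*When these conditions hold,*

$$\beta_i^p(v)=\frac{E[(1-m_i^2)\,\Delta_iv]}{E[1-m_i^2]}.\tag{4}$$

*When they fail, there is a game in which a null feature receives $1$ and every other feature receives $0$.*

All proofs are in Appendices A and B. Intuitively, the conditional dependence graph can only consist of paths, cycles and cliques. Within a clique of five or more features, all masking probabilities lie in a set $\{w,1-w\}$. Dense dependence and freely chosen feature-wise probabilities therefore exclude each other.

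**Corollary 1 (Room for calibration).** *The distributions satisfying Theorem 1 form a set of Hausdorff dimension $\lfloor 3d/2\rfloor$. Adding interaction terms does not enlarge it: for full-support $p$ and $1\le k\le d-2$, the least-squares polynomial of degree at most $k$ omits every null feature of every game if and only if (c) holds.*

### 3.3 Attribution of Null Features

We measure the failure of the null axiom by

$$\Lambda(p)=\max\{|\beta_i^p(v)|:\ \|v\|_\infty\le1,\ i\text{ is null in }v\}.$$

**Theorem 2 (Lower bound from two moments).** *Let $p$ have nonsingular covariance and any support. Suppose $\delta>0$ and $|m_i(x)|\le1-\delta$ for all $i$ and all $x\in\{\pm1\}^d$. Then, for any four distinct features $i,j,k,l$,*

$$\Lambda(p)\ge\tfrac45\,\delta^2\,\big|b_{ji}b_{ik}b_{il}-b_{ij}b_{jk}b_{jl}\big|.\tag{5}$$

Once the masking probabilities and pairwise correlations are chosen, no adjustment of higher-order dependence can bring the error below (5).

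### 3.4 Regression with Efficiency

Let $\mathcal I\subseteq\{\emptyset,N\}$, and give each coalition $S\notin\mathcal I$ a weight $\mu(S)\ge0$. The *$(\mu,\mathcal I)$-regression* returns the slopes of the affine function $f=\beta_0+\beta^Tz$ that solves

$$\min_f\sum_{S\notin\mathcal I}\mu(S)\,(v(S)-f(S))^2\quad\text{subject to } f=v\text{ on }\mathcal I.\tag{6}$$

We consider only weights for which the solution is unique, as it is for positive weights. Taking $\mathcal I=\{\emptyset,N\}$ enforces efficiency, as in KernelSHAP.

**Theorem 3 (Exact fitting forces symmetry).** *Let $d\ge5$, let $\mathcal I$ be nonempty, and let $\mu$ be positive. The $(\mu,\mathcal I)$-regression satisfies the null axiom if and only if*

$$\mu(S)\propto\Gamma(|S|+\alpha)\,\Gamma(d-|S|+\gamma)$$

*for some $\alpha,\gamma\ge0$, where $\alpha=0$ exactly when $\emptyset\in\mathcal I$ and $\gamma=0$ exactly when $N\in\mathcal I$. For $\mathcal I=\{\emptyset,N\}$ this is the Shapley kernel, and its uniqueness fails at $d=4$.*

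The natural feature-wise version of the Shapley value is the weighted Shapley value (Owen, 1972; Kalai & Samet, 1987). Feature $i$ arrives at an independent time with distribution function $t^{\omega_i}$ on $[0,1]$, and receives its expected marginal contribution on arrival. Regression cannot represent this value even approximately.

**Theorem 4 (Inapproximability).** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge5$, and let $\phi$ be the weighted Shapley value with $\omega=(2,1,\dots,1)$. For every $(\mu,\mathcal I)$-regression $\beta$, allowing zero weights and empty $\mathcal I$, some game with $\|v\|_\infty\le1$ has $\|\beta(v)-\phi(v)\|_\infty\ge c_0$.*

## 4 Examples

The following are exact calculations for three natural masking schemes.

### 4.1 Sequences

Let the mask be a stationary two-state Markov chain with mean $w\in(0,1)$ and lag-one correlation $\rho\in(0,1)$. For $w=1/2$ this is a path block, so masking contiguous spans yields a probabilistic value.

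Every other masking rate fails. Put $y_j=z_j-w$ and take an interior feature $i$. Then

$$\frac{r_i}2=y_i-\frac{\rho}{1+\rho^2}(y_{i-1}+y_{i+1}),\qquad E\Big[\frac{r_i^2}{4}\Big]=w(1-w)\frac{1-\rho^2}{1+\rho^2}.$$

For each $j\in\{i-1,i,i+1\}$ we have $E[y_jy_{i-1}y_{i+1}]=\rho^2w(1-w)(1-2w)$. By Lemma 1, the game $v=z_{i-1}z_{i+1}$ gives its null feature $i$ the score

$$\beta_i^p(v)=(1-2w)\,\rho^2\,\frac{1-\rho}{1+\rho}.$$

### 4.2 Images

Divide an image into a grid of at least $3\times3$ segments. By Theorem 1, no full-support distribution with this conditional dependence graph satisfies the null axiom.

For a quantitative version, assume the hypotheses of Theorem 2. Suppose that $|b_{ij}|\ge b$ for adjacent segments and $b_{ij}=0$ for other pairs of segments. Taking $j,k,l$ to be neighbors of $i$ gives $\Lambda(p)\ge\frac45\delta^2b^3$, whatever the size of the grid.

### 4.3 Stars

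Let $p\propto\exp(Jx_1(x_2+x_3+x_4))$ with $J\downarrow0$. Each leaf has the affine conditional mean $x_1\tanh J$, so a null leaf receives zero. For the center,

$$E[x_1\mid x_{-1}]=\tfrac14(\tanh3J+\tanh J)(x_2+x_3+x_4)+\tfrac14(\tanh3J-3\tanh J)\,x_2x_3x_4.$$

The cubic coefficient is $-(2+o(1))J^3$. Its absolute value bounds the $L^2$ norm of $E[r_1\mid x_{-1}]$, so Lemma 1 gives $\Lambda(p)\le(4+o(1))J^3$. Theorem 2 gives $\Lambda(p)\ge(\frac45-o(1))J^3$. The constant in (5) thus cannot be improved by more than a factor of five.

## 5 Conclusion

Among full-support masks, the regression theorem behind Dynamic Banzhaf extends exactly to products of five kinds of blocks. The additional freedom includes balanced span masking and arbitrary correlations within disjoint pairs, but excludes grid dependence. With five or more features and positive weights, efficiency removes all freedom.

We have not classified distributions with smaller support. Other solutions exist there: any distribution whose support is $\emptyset$ and the singletons gives $\beta_i=v(\{i\})-v(\emptyset)$. It also remains open which probabilistic values are limits of regressions. Theorem 4 shows that not all of them are.

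## A Residual Identities

**Lemma 1.** *Let $p$ have nonsingular covariance. Then $\beta_i^p(v)=2E[r_iv]/E[r_i^2]$, and $\operatorname{sgn}b_{ij}=\operatorname{sgn}b_{ji}$ for distinct features $i,j$. The null axiom holds if and only if every $E[x_i\mid x_{-i}]$ is affine. In that case it equals $m_i$, and (4) holds.*

*Proof.* The affine function $r_i$ is orthogonal to $1$, to every $z_j$ with $j\ne i$, and to the residual of (1). Hence $E[r_iv]=\beta_i^pE[r_iz_i]=\beta_i^pE[r_i^2]/2$. The sign claim follows from
$$b_{ji}E[r_i^2]=-E[r_ir_j]=b_{ij}E[r_j^2].$$

The null axiom now says that $r_i$ is orthogonal to every function of $x_{-i}$, that is, $E[x_i\mid x_{-i}]=m_i$. An affine conditional mean is necessarily the best affine predictor. For (4), write $v=v|_{z_i=0}+z_i\Delta_iv$ and use $2E[r_iz_i\mid x_{-i}]=E[r_i^2\mid x_{-i}]=1-m_i^2$. ∎

The next lemma holds for arbitrary coefficients in (2). For distinct features $i,j$, put $b=b_{ij}$, $c=b_{ji}$, $X=m_i-bx_j$ and $Y=m_j-cx_i$. Define

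$$Q_{ij}=cX^2-bY^2-(c-b)(1-bc).$$

None of $X$, $Y$, $Q_{ij}$ depends on $x_i$ or $x_j$.

**Lemma 2.** *On $\{\pm1\}^d$,*

$$Q_{ij}=Fr_i+Gr_j,\qquad F=Y-cX-(1-bc)x_j,\qquad G=bY-X+(1-bc)x_i.\tag{7}$$

*Here $F$ does not depend on $x_i$, and $G$ does not depend on $x_j$. If $Q_{ij}\equiv0$, then, with $k,l$ ranging over $\{0,\dots,d\}\setminus\{i,j\}$,*

$$b_{ji}b_{ik}b_{il}=b_{ij}b_{jk}b_{jl}\qquad(k\ne l),\tag{8}$$

$$b_{ji}\sum_kb_{ik}^2-b_{ij}\sum_kb_{jk}^2=(b_{ji}-b_{ij})(1-b_{ij}b_{ji}).\tag{9}$$

*Proof.* Substituting $r_i=x_i-X-bx_j$ and $r_j=x_j-Y-cx_i$ gives

$$(Y-cX)r_i+(bY-X)r_j=cX^2-bY^2+(1-bc)(Yx_i-Xx_j),$$

$$x_jr_i-x_ir_j=Yx_i-Xx_j+c-b.$$

Subtracting $1-bc$ times the second line from the first gives (7). With $x_0=1$, equations (8) and (9) state that the coefficient of $x_kx_l$ and the constant coefficient vanish in the multilinear expansion of $Q_{ij}$. ∎

**Lemma 3.** *The function $f(s,t)=\tanh\frac12(A+Bs+Ct+Kst)$ is affine on $\{\pm1\}^2$ if and only if (3) holds. Given $A,B,C$, equation (3) has a unique solution $K$. Given $B,C$ and $K\ne0$, it has a solution $A$ if and only if $|\tanh K|<|\tanh B\tanh C|$, and this solution is unique. Both solutions are smooth in the given parameters.*

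*Proof.* The function is affine exactly when $f(1,1)+f(-1,-1)=f(1,-1)+f(-1,1)$. By the identity $\tanh\frac{u+u'}2+\tanh\frac{u-u'}2=\frac{2\sinh u}{\cosh u+\cosh u'}$, this reads

$$\frac{\sinh(A+K)}{\cosh(A+K)+\cosh(B+C)}=\frac{\sinh(A-K)}{\cosh(A-K)+\cosh(B-C)}.$$

Clearing denominators and dividing by $2\cosh K$ gives (3). The right side of (3) has derivative at least $1$ in $K$, which gives the unique solution $K$.

Now write (3) as $P\sinh A-R\cosh A=\sinh K$, where $P=\sinh B\sinh C$ and $R=\tanh K\cosh B\cosh C$. For $K\ne0$, any solution satisfies $|P\sinh A|=|\sinh K|+|R|\cosh A$, so $|P|>|R|$. Conversely, if $|P|>|R|$, the derivative of the left side in $A$ has constant sign and magnitude at least $|P|-|R|$. There is then exactly one solution. Smoothness follows from the implicit function theorem. ∎

## B Proofs

### B.1 Proof for Theorem 1

Clearly (a) implies (b), and Lemma 1 gives the converse and (4). If (b) fails, scale a violating game $v$ so that its null feature $i$ receives $1$. Then $v-\sum_{j\ne i}\beta_j^p(v)z_j$ has the property claimed in the theorem. It remains to show that (c) holds exactly when all conditional means are affine.

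**Sufficiency.** Products, relabelings and flips preserve affine conditional means, so it suffices to check the blocks.

- In a Pólya block, $P(z_i=1\mid z_{-i})=a+b\sum_{j\ne i}z_j$.
- In a path or cycle, each conditional mean is a function of one sign or an odd function of two signs. Such functions are affine.
- In a triple, the conditional mean of $x_i$ is $f(x_j,x_k)$, with $f$ as in Lemma 3 and $(A,B,C)=(\theta_i,J_{ij},J_{ik})$.
- In a quadruple, it is $x_jf(x_jx_k,x_jx_l)$ with $(A,B,C)=(J_{ij},J_{ik},J_{il})$. This is affine exactly when $f$ is.

**Necessity.** Suppose $E[x_i\mid x_{-i}]=m_i$ for all $i$. Full support gives $|m_i|<1$ everywhere, so $|b_{ij}|<1$. Take the expectation of (7) conditional on all signs other than $x_i,x_j$. This gives $Q_{ij}\equiv0$, so (8) and (9) hold.

Join features $i,j$ when $b_{ij}\ne0$. By Lemma 1 this graph is undirected. Changing $x_i$ from $-1$ to $1$ multiplies $p$ by $(1+m_i)/(1-m_i)$. These ratios determine $p$, and each involves only one connected component. The components are therefore independent, and we may assume that the graph is connected and $d\ge2$. Let

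$$U_i=\{i\}\cup\{k\in\{0,\dots,d\}\setminus i:\ b_{ik}\ne0\}.$$

*Step 1: all $|U_i|\le3$.* The graph is a path or a cycle, and $b_{i0}=0$ whenever $i$ has two neighbors. The terms of the multilinear expansion of $\log p$ that contain $x_i$ sum to $x_i\operatorname{artanh}m_i$.

If $i$ has two neighbors, $\operatorname{artanh}m_i$ is an odd function of their signs, hence a linear combination of them. If $i$ has one neighbor, it is affine in that neighbor's sign. So $\log p$ has only a constant, edge terms, and linear terms at the ends of a path. This is a path or cycle block.

*Step 2: some $|U_i|\ge4$.* Let $j$ be a neighbor of $i$. For each $k\in U_i\setminus\{i,j\}$, choose $l\in U_i\setminus\{i,j,k\}$. The left side of (8) is nonzero, so $k\in U_j$. Thus $U_i\subseteq U_j$, and exchanging $i$ and $j$ gives equality. By connectedness, all the sets $U_i$ equal one set $U$, which is $N$ or $N\cup\{0\}$.

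*Step 3: $|U|\ge5$.* Fix distinct features $i,j$. Put $t_k=b_{jk}/b_{ik}$ for the three or more indices $k\in U\setminus\{i,j\}$. By (8), $t_kt_l=b_{ji}/b_{ij}$ whenever $k\ne l$. Hence all $t_k$ equal one number $t$, with $t^2=b_{ji}/b_{ij}$.

The left side of (9) then vanishes. Since $b_{ij}b_{ji}<1$, we get $b_{ij}=b_{ji}$ and $t=\pm1$.

Take $i=1$ and flip every $j\ge2$ whose ratio $t$ is $-1$. Flipping $j$ negates its own ratio and leaves the others unchanged. Afterwards $b_{jk}=b_{1k}$ for all $j\ge2$ and $k\notin\{1,j\}$, including $k=0$. For distinct $j,k\ge2$ we obtain
$$b_{1k}=b_{jk}=b_{kj}=b_{1j}.$$
All slopes therefore equal one number $b$, and all intercepts are equal. So $P(z_i=1\mid z_{-i})=a+b\sum_{j\ne i}z_j$ for a constant $a$, and $p$ is a Pólya block.

*Step 4: $U=\{0,1,2,3\}$.* Every full-support distribution on three features has the exponential form in Table 1. By Lemma 3, equation (3) holds for each $(\theta_i,J_{ij},J_{ik})$. If $K=0$, one of these three numbers vanishes, and so does the corresponding one of $b_{i0},b_{ij},b_{ik}$. This contradicts $U_i=U$. Thus $K\ne0$, and Lemma 3 shows that $p$ is a triple.

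*Step 5: $U=\{1,2,3,4\}$.* Each $m_i$ is odd, so $p(x)$ and $p(-x)$ have the same conditional means and are equal. Hence $p$ has the exponential form of a quadruple, with couplings not yet restricted. By Lemma 3, equation (3) holds for the three couplings at each feature. As in Step 4, $K\ne0$.

By (3), the product of the three couplings at each feature has the sign of $K$. Their absolute values satisfy $T=\tanh|K|$, where

$$T(A,B,C)=\tanh A\tanh B\tanh C-\frac{\sinh|K|}{\cosh A\cosh B\cosh C}.$$

This function is symmetric and strictly increasing in each positive argument. Put $(A,B,C)=(|J_{12}|,|J_{13}|,|J_{14}|)$ and $(A',B',C')=(|J_{34}|,|J_{24}|,|J_{23}|)$. Then

$$T(A,B,C)=T(A,B',C')=T(A',B,C')=T(A',B',C).$$

If $A>A'$, comparing the first term with the last two gives $C<C'$ and $B<B'$. This contradicts the first equality. The case $A<A'$ is excluded in the same way. By symmetry, $A=A'$, $B=B'$ and $C=C'$.

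Comparing the signs of the products at features $1$, $2$ and $3$ shows that $J_{12}J_{34}$, $J_{13}J_{24}$ and $J_{14}J_{23}$ have a common sign. If it is negative, flip feature $1$. Opposite couplings are now equal, so $p$ is a quadruple. ∎

### B.2 Proof for Corollary 1

Each block on $n$ features is smoothly parametrized by at most $3n/2$ parameters. There are finitely many choices of groups, block types, labelings and flips, so the dimension is at most $\lfloor 3d/2\rfloor$. Every full-support distribution on two features is a path block. Independent pairs, with one singleton when $d$ is odd, attain the bound.

Let $V_k$ be the multilinear polynomials of degree at most $k$, and let $W_i$ be the functions of $x_{-i}$. In $L^2(p)$, the projection onto $V_k$ preserves $W_i$ exactly when the two projections commute. This holds exactly when $E[\,\cdot\mid x_{-i}]$ preserves $V_k$. With $g=E[x_i\mid x_{-i}]$, the condition is that $gq\in V_k$ for all $q\in V_{k-1}\cap W_i$.

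This is true if $g$ is affine. Otherwise $g$ contains a monomial $x_T=\prod_{j\in T}x_j$ with $|T|\ge2$. If $|T|>k$, then $q=1$ violates the condition. If $|T|\le k$, choose $L\subseteq N\setminus(T\cup i)$ with $|L|=k+1-|T|\le k-1$, which is possible because $k\le d-2$. Multiplication by $x_L$ permutes the monomials, so $gx_L$ contains $x_{T\cup L}$ and lies outside $V_k$. ∎

### B.3 Proof for Theorem 2

Write $\Lambda=\Lambda(p)$ and $Q=Q_{ij}$. For any feature $u$ we have $E[r_u^2]\le1$, so Lemma 1 gives

$$|E[r_uf]|\le\tfrac12\Lambda\|f\|_\infty\quad\text{whenever $f$ does not depend on }x_u.\tag{10}$$

In the notation of Lemma 2, $|X|\le1-|b|$, $|Y|\le1-|c|$, and $b,c$ have the same sign. Hence $|F|,|G|\le2$. Multiplying (7) by $\operatorname{sgn}Q$ and applying (10) gives $E|Q|\le2\Lambda$. Also,

$$Q=b\big[(1-|c|)^2-Y^2\big]-c\big[(1-|b|)^2-X^2\big].$$

Both brackets lie in $[0,1]$, so $|Q|\le1$.

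For $f=f_0+x_uf_1$ with $f_0,f_1$ free of $x_u$, define $P_uf=f_0+m_uf_1$. This averages the values of $f$ at $x_u=\pm1$ with weights at least $\delta/2$. If $0\le f\le1$, then $|f_1|\le1/2$ and $f-P_uf=r_uf_1$. So (10) gives $E[P_uf]\le E[f]+\Lambda/4$. Applying this twice,

$$E\big[P_kP_l|Q|\big]\le\tfrac52\Lambda.$$

On the other hand, at every point of the cube,

$$P_kP_l|Q|\ \ge\ \frac{\delta^2}4\Big|\sum_{x_k,x_l=\pm1}x_kx_l\,Q\Big|\ =\ 2\delta^2\,\big|b_{ji}b_{ik}b_{il}-b_{ij}b_{jk}b_{jl}\big|.$$

Combining the two bounds gives (5). ∎

### B.4 Proof for Theorem 3

Let $V$ be the affine functions vanishing on $\mathcal I$, with $\langle f,g\rangle=\sum_{S\notin\mathcal I}\mu(S)f(S)g(S)$. Uniqueness in (6) makes this an inner product on $V$. Let $\ell_i\in V$ represent the functional that takes the coefficient of $x_i$. This functional is nonzero because $x_i-x_j\in V$. So the coefficient of $x_i$ in $\ell_i$ is $\kappa_i=\langle\ell_i,\ell_i\rangle>0$.

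If $v$ vanishes on $\mathcal I$, its fit is its projection onto $V$, and

$$\beta_i(v)=2\langle\ell_i,v\rangle.\tag{11}$$

Everything so far also holds with zero weights or empty $\mathcal I$.

**A criterion.** Call $\{S,S\cup i\}$ with $i\notin S$ an *$i$-edge*. For positive $\mu$, we claim that the null axiom holds exactly when, for each $i$, some $r_i=x_i-m_i\in V$ of the form (2) satisfies

$$\mu(S\cup i)\,(1-m_i(S))=\mu(S)\,(1+m_i(S))\quad\text{on every $i$-edge avoiding }\mathcal I.\tag{12}$$

For necessity, take $r_i=\ell_i/\kappa_i$ and apply (11) to the indicator of the edge.

For sufficiency, let $i$ be null in $v$ and let $f$ be the fit. The function $u=v-f+\beta_ir_i/2$ does not depend on $x_i$ and vanishes on $\mathcal I$. It therefore vanishes on every $i$-edge meeting $\mathcal I$, and (12) gives $\langle u,r_i\rangle=0$. Optimality gives $\langle v-f,r_i\rangle=0$, so $\beta_i=0$.

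**Solving the criterion.** By complementing all coalitions if necessary, assume $\emptyset\in\mathcal I$. Suppose (12) holds. Then $|m_i|<1$ on every $i$-edge avoiding $\mathcal I$. Since $m_i(\emptyset)=-1$ and $m_i(\{j\})=-1+2b_{ij}$, we get $0<b_{ij}<1$ for all distinct features $i,j$.

Consider a square on which only $x_i$ and $x_j$ vary, so that $Q_{ij}$ is constant. If the square avoids $\mathcal I$, summing (7) with weights $\mu$ and using (12) gives $Q_{ij}=0$. If it meets $\mathcal I$, then $r_i=r_j=0$ at that point, and (7) again gives $Q_{ij}=0$.

Thus (8) and (9) hold, and the algebra of Steps 2 and 3 in B.1 applies with $|U|\ge d\ge5$. The ratios $t$ are positive, so no flips occur and all slopes equal one $b>0$. Hence $(1+m_i(S))/2=b|S|$ for $i\notin S$.

Put $\gamma=1/b-(d-1)$. If $N\in\mathcal I$, then $m_i(N)=1$ and $\gamma=0$. Otherwise $m_i(N)<1$ and $\gamma>0$. Equation (12) becomes

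$$\frac{\mu(S\cup i)}{\mu(S)}=\frac{|S|}{d-1-|S|+\gamma}.$$

The cube with $\mathcal I$ removed is connected, so $\mu(S)\propto\Gamma(|S|)\,\Gamma(d-|S|+\gamma)$. Conversely, these weights satisfy (12) with the same $m_i$, and $x_i-m_i\in V$.

**Four features.** Let $d=4$ and $\mathcal I=\{\emptyset,N\}$. Take positive $\lambda_2,\lambda_3,\lambda_4$ with sum $1$, not all equal. Give weight $1$ to coalitions of size $1$ or $3$, and weight $\lambda_j/(1-\lambda_j)$ to $\{1,j\}$ and to its complement.

Set $b_{ik}=\lambda_j$ when $\{i,k\}$ is $\{1,j\}$ or its complement, and let $m_i=\sum_{k\in N\setminus i}b_{ik}x_k$. Then $x_i-m_i\in V$. For $\{i,k,l,l'\}=N$, the quantity $(1+m_i)/2$ equals $b_{ik}$ at $\{k\}$ and $1-b_{ik}$ at $\{l,l'\}$. This verifies (12) for a kernel that is not symmetric. ∎

### B.5 Proof for Theorem 4

Restrict to games vanishing on $\emptyset$ and $N$. By (11), $\beta_i(v)=\sum_xg_i(x)v(x)$ with $g_i=2\mu\ell_i$. Write $\phi_i(v)=\sum_xa_i(x)v(x)$. Over such games with $\|v\|_\infty\le1$, the worst-case errors of features $1$ and $2$ add up to

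$$D=\sum_{x\ne\pm\mathbf 1}\big(|g_1(x)-a_1(x)|+|g_2(x)-a_2(x)|\big).$$

It suffices to bound $D$ below by an absolute constant.

Put $n=d-2\ge3$. Fix the other $n$ features so that $s$ of them are present, where $1\le s\le n-1$. Consider the square on which $z_1$ and $z_2$ vary, and let

$$M=\frac1{(n+1)\binom ns},\qquad u=\frac{s+1}{n+2},\qquad q=\frac{(s+1)(s+2)}{(n+2)(n+3)}.$$

The integrals of $1$, $t$ and $t^2$ against $t^s(1-t)^{n-s}$ on $[0,1]$ are $M$, $Mu$ and $Mq$. Integrating over arrival times therefore gives, on this square,

$$a_1=x_1M\cdot\begin{cases}2q,&z_2=1,\\2(u-q),&z_2=0,\end{cases}\qquad a_2=x_2M\cdot\begin{cases}q,&z_1=1,\\1-q,&z_1=0.\end{cases}$$

Since $\ell_i$ increases by $2\kappa_i$ along each $i$-edge, summing over the four corners gives

$$R:=\frac{\sum\ell_1/a_1}{\sum\ell_2/a_2}=\frac{\kappa_1\big(\frac1{2q}+\frac1{2(u-q)}\big)}{\kappa_2\big(\frac1q+\frac1{1-q}\big)}=\frac{\kappa_1}{\kappa_2}\cdot\frac{n+s+4}{2(n+2)}=\frac{1+(s+4)/n}{\tau}.$$

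Here $\tau=2(n+2)\kappa_2/(n\kappa_1)$ is the same for every square.

Let $\eta$ be the largest of the eight relative errors $|g_i/a_i-1|$ on the square. Suppose $\eta<1$. At each corner, $\ell_1/a_1$ and $\ell_2/a_2$ are then positive, and their ratio lies between $\frac{1-\eta}{1+\eta}$ and $\frac{1+\eta}{1-\eta}$. So does $R$. Hence $\eta\ge|R-1|/(R+1)$, and this also holds when $\eta\ge1$.

The square contributes at least $\eta M\min\{q,1-q,2(u-q)\}$ to $D$. There are $\binom ns$ disjoint squares for each $s$, so

$$D\ge D_n(\tau):=\frac1{n+1}\sum_{s=1}^{n-1}\min\{q,1-q,2(u-q)\}\,\frac{|1+(s+4)/n-\tau|}{1+(s+4)/n+\tau}.$$

Each $D_n$ extends continuously to the compact interval $[0,\infty]$. It is positive there, because it has at least two terms and at most one vanishes.

The last fraction is Lipschitz in $(s+4)/n$ uniformly in $\tau$. Also $u=s/n+O(1/n)$ and $q=(s/n)^2+O(1/n)$. Thus $D_n$ converges uniformly on $[0,\infty]$ to

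$$\int_0^1\min\{y^2,\,2y(1-y)\}\,\frac{|1+y-\tau|}{1+y+\tau}\,dy,$$

which is also continuous and positive. Hence $\inf_{n\ge3}\min_\tau D_n(\tau)>0$, and half of this infimum serves as $c_0$. ∎
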